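\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\bPhi}{\bar\Phi}
\newcommand{\Rg}{R_{\rm gap}}
\newcommand{\Rl}{R_{\rm eig}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}

\title{How Many Correlations Can Change:\\ Limits of Cram\'er-type Comparison for Gaussian Maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider two centered Gaussian vectors in $\RR^d$ with unit variances, whose covariance matrices share $p$ diagonal blocks and differ in $\Delta_0$ entries. Zhang and Lu bounded the relative difference between the tails of their maximum norms by $O(\Delta_0\log d/p)$ when all absolute correlations are at most a fixed $\sigma<1$. We study how far this bound can be improved. The rate $\Delta_0p^{-2/(1+\sigma)}(\log p)^{-\sigma/(1+\sigma)}$ holds at all tail levels. For $\sigma\ge1/2$, we construct arrays attaining it up to a constant when it is at most $e^{-\sqrt{\log p}}$, and up to a factor $\sqrt{\log p}$ until the error is of order one. The comparison therefore breaks down at $\Delta_0=p^{2/(1+\sigma)+o(1)}$.

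If the smallest eigenvalues are at least $1-\sigma$, then for every $\sigma\in(0,1)$ the breakdown occurs later, at $p^{2-\sigma+o(1)}$. We find the worst-case error up to constants below this point, and its exact limit $\Phi(z)/(1-\Phi(z))$ in the critical window. Finally, we prove a comparison inequality in Frobenius norm that needs no block structure. For $\sigma\ge1/2$ and $d$ polynomially larger than $p$, it gives the exact breakdown exponent under the correlation bound when the dimension is also prescribed.
\end{abstract}

\section{Introduction}

The analysis of a maximum statistic often replaces one Gaussian vector by another with a more convenient covariance. In multiple testing the relevant tail probabilities are small, so the replacement has to be accurate in relative terms. For centered Gaussian vectors $U,V\in\RR^d$ with unit variances and covariance matrices $\Sigma^U,\Sigma^V$, put
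\[
\err(U,V)=\sup_{t\ge0}\left|\frac{\PP(\|U\|_\infty>t)}{\PP(\|V\|_\infty>t)}-1\right|.
\]
Bounds designed for the bootstrap ask that every entry of $\Sigma^U-\Sigma^V$ be small. In their work on hub selection in graphical models, Zhang and Lu \cite{ZL} needed a bound for differences whose entries are large but few. Suppose that the two matrices differ in $\Delta_0$ entries and are block diagonal for a common partition into $p$ sets. Theorem 3.3 of \cite{ZL} bounds the relative error for $t\le C_0\sqrt{\log d}$ by
\begin{equation}\label{eq:ZL}
O(\Delta_0\log d/p),
\end{equation}
provided that all absolute correlations are at most a fixed $\sigma<1$. A variant in their Appendix B.2 gives the same rate under a lower bound on the smallest eigenvalues. Both results allow $o(p/\log d)$ changed entries. This paper asks how many entries can really be changed, and at what cost in error.

The two hypotheses lead to different answers. The table lists the exponent $\gamma$ such that the worst-case error vanishes for $\Delta_0\le p^{\gamma-\epsilon}$ and does not vanish when $p^{\gamma+\epsilon}$ changes are allowed, for every fixed $\epsilon>0$. Here $\alpha_*=(1+3\sigma)/(1+\sigma)^2$.
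\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
Hypothesis & Range of $\sigma$ & Dimension & Exponent $\gamma$\\ \hline
eigenvalues $\ge1-\sigma$ & $(0,1)$ & unrestricted & $2-\sigma$\\
$|$correlations$|\le\sigma$ & $[1/2,1)$ & unrestricted & $2/(1+\sigma)$\\
$|$correlations$|\le\sigma$ & $[1/2,1)$ & $p^\alpha$, $1<\alpha\le\alpha_*$ & $\alpha+\big(\sqrt{1-\sigma}-\sqrt{\sigma(\alpha-1)}\big)^2$\\ \hline
\end{tabular}
\end{center}
At $\sigma=1/2$, for example, \eqref{eq:ZL} stops short of $p$ changes, while the first two rows give $p^{3/2}$ and $p^{4/3}$.

We make three contributions. The first is a lower bound under the correlation hypothesis, obtained from an additive array of row and column effects. It shows that, for $\sigma\ge1/2$, an error linear in $\Delta_0$ is essentially unavoidable all the way to breakdown. The second is the exact order of the error under the eigenvalue hypothesis, where the dependence on $\Delta_0$ becomes sublinear, together with the limiting error in the critical window. The third is a Frobenius-norm comparison inequality, which gives the upper bound in the last row and also applies when $p=1$. In all the upper bounds both vectors may be strongly dependent, and only the difference of their covariances is assumed sparse.

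\subsection{Related work}

Comparison in terms of $\Delta_\infty=\|\Sigma^U-\Sigma^V\|_{\max}$ was developed in \cite{CCK} and sharpened in \cite{CCKK22}. For correlations bounded away from $\pm1$, Fang, Koike, Liu and Zhao \cite{FKLZ} obtained a nearly linear bound over rectangles, and Chernozhukov, Chetverikov, Kato and Koike \cite{CCKK26} obtained the order $\Delta_\infty\log d$. Wu, Guo and Zhou \cite{WGZ} proved that this order holds in relative error at all levels when it is small, and that it is sharp. These bounds are uninformative when some entries change by a constant. For relative error in that setting, \eqref{eq:ZL} is the closest result we know.

Berman's normal comparison lemma \cite{Berman,LLR,LS} bounds an absolute difference by a sum over pairs of coordinates. Our Theorem \ref{thm:gap}(a) is a short adaptation of that classical computation. The new content lies in the lower bounds and in the upper bounds that remain informative when the sum over pairs diverges.

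Gaussian fields with correlation along rows and columns appear in the nonhierarchical energy model of Bolthausen and Kistler \cite{BK}. Limit laws for the maxima of such fields are studied by Heiny, Jiang, Pham and Qi \cite{HJPQ}. We use a field of this kind as an extremal example. Lemma \ref{lem:cones} is a version of Nazarov's argument with disjoint normal cones \cite{Nazarov}, which is applied to faces of codimension two in \cite{FKLZ,CCKK26,WGZ}. The monotonicity of a density ratio used in Appendix \ref{app:dim} comes from \cite{CCK}.

\subsection{Outline}

Section \ref{sec:setup} defines the worst-case errors and describes the two constructions. Section \ref{sec:free} states the results for unrestricted dimension, and Section \ref{sec:dim} treats prescribed dimension. Section \ref{sec:disc} records what is left open. The proofs are in Appendices \ref{app:gap}--\ref{app:frob}.

\subsection{Notations}

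Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\bPhi=1-\Phi$. We write $Q_U(t)=\PP(\|U\|_\infty>t)$, $F_U=1-Q_U$ and $u=u(t)=2\bPhi(t)$. The level $t_p$ is defined by $u(t_p)=1/p$. It satisfies $t_p\le\sqrt{2\log p}$ and $t_p=\sqrt{2\log p}+o(1)$. The matrix $D=\Sigma^U-\Sigma^V$ has $\Delta_0$ nonzero entries and Frobenius norm $\Delta_F$. The nuclear norm is $\|\cdot\|_*$, and $[d]=\{1,\dots,d\}$.

Throughout, $\sigma\in(0,1)$ is fixed and $\lambda=1-\sigma$. Unless stated otherwise, the positive constants $c,C,p_0$ and those implicit in $\asymp$ depend only on $\sigma$.

\section{Worst-case errors and two constructions}\label{sec:setup}

All pairs $(U,V)$ are centered Gaussian with unit variances. A pair \emph{has $p$ blocks} if both covariance matrices are block diagonal for one partition of $[d]$ into $p$ nonempty sets. A pair with more than $p$ blocks also has $p$ blocks. The two hypotheses are
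\begin{align}
&|\Sigma^U_{jk}|\le\sigma\ \text{ and }\ |\Sigma^V_{jk}|\le\sigma\quad\text{for all }j\ne k,\tag{Gap}\label{G}\\
&\Sigma^U\succeq\lambda I\ \text{ and }\ \Sigma^V\succeq\lambda I.\tag{Eig}\label{E}
\end{align}
Inspection of $2\times2$ submatrices shows that \eqref{E} implies \eqref{G}.

Let $\Rg(s,p,d)$ be the supremum of $\err(U,V)$ over pairs in $\RR^d$ that satisfy \eqref{G}, have $p$ blocks, and have $\Delta_0\le s$. Put $\Rg(s,p)=\sup_d\Rg(s,p,d)$, and define $\Rl(s,p)$ in the same way from \eqref{E}. Our lower bounds use two families, to which we append independent coordinates with the same law in $U$ and $V$.

\emph{Cliques.} The vector $V$ consists of $m$ independent groups of $\ell$ coordinates, with correlation $\sigma$ inside each group. The coordinates of $U$ are independent. This pair satisfies \eqref{E}.

\emph{Arrays.} For independent standard normals $G_i,E_j,Z_{ij}$ and $0\le r\le\sigma$, let
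\begin{equation}\label{eq:array}
W^r_{ij}=\sqrt r\,G_i+\sqrt\lambda\,E_j+\sqrt{\sigma-r}\,Z_{ij},\qquad i\in[m],\ j\in[\ell].
\end{equation}
Take $U=W^0$ and $V=W^\sigma$. Entries of $W^r$ have correlation $r$ within a row, $\lambda$ within a column, and zero otherwise. Hence \eqref{G} holds when $\sigma\ge1/2$.

In both families $\Delta_0=m\ell(\ell-1)$. The advantage of the array is that the unchanged column correlations hold the maximum down. It can therefore contain far more than $p$ coordinates while its maximum stays near $t_p$.

\section{Rates and thresholds in unrestricted dimension}\label{sec:free}

Define
\[
B=B(s,p)=s\,p^{-2/(1+\sigma)}(\log p)^{-\sigma/(1+\sigma)},\qquad x_0=\frac{\lambda}{(1+\sigma)^2}.
\]

\begin{theorem}[Bounded correlations]\label{thm:gap}
Let $p\ge p_0$ and $s\ge2$.
\begin{enumerate}
\item[(a)] For every $\sigma\in(0,1)$, we have $\Rg(s,p)\le CB$.
\item[(b)] If $\sigma\ge1/2$, then $\Rg(s,p)\ge c\min\{1,B/\sqrt{\log p}\}$. If also $B\le e^{-\sqrt{\log p}}$, then $\Rg(s,p)\ge cB$.
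\item[(c)] For every $\sigma\in(0,1)$ and $s\le p^{1+x_0}$, we have $\Rg(s,p)\ge\Rl(s,p)\ge cB$.
\end{enumerate}
\end{theorem}

Part (a) removes the dimension from \eqref{eq:ZL} and improves the power of $p$. Parts (b) and (c) show that neither this power nor the power of $\log p$ can be improved again. All our lower bounds are attained at levels $t\le2\sqrt{\log d}$, so they also apply to the range in \eqref{eq:ZL} when $C_0\ge2$.

To state the result under \eqref{E}, let $X$ be standard normal and put
\[
\xi_t(x)=\bPhi\Big(\frac{t-\sqrt\sigma\,x}{\sqrt\lambda}\Big),\qquad
\omega(s,p)=2\,\EE\min\big\{p\,\xi_{t_p}(X),\ s\,\xi_{t_p}(X)^2\big\}.
\]

\begin{theorem}[Bounded smallest eigenvalue]\label{thm:eig}
Let $\sigma\in(0,1)$ and $s\ge2$.
\begin{enumerate}
\item[(a)] If $p\ge p_0$ and $\omega(s,p)\le1/4$, then $\Rl(s,p)\asymp\omega(s,p)$.
\item[(b)] If $p\to\infty$ and $s=p^{1+x+o(1)}$ with $-1\le x<\lambda$, then $\Rl(s,p)=p^{-J(x)+o(1)}$, where
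\[
J(x)=\begin{cases}\lambda/(1+\sigma)-x,&x\le x_0,\\ (\sqrt\lambda-\sqrt x)^2/\sigma,&x_0<x<\lambda.\end{cases}
\]
\item[(c)] If $p\to\infty$ and $\log s=(2-\sigma)\log p+(z+o(1))\sqrt{2\sigma\lambda\log p}$ with $z\in\RR$, then
\[
\Rl(s,p)\longrightarrow\frac{\Phi(z)}{1-\Phi(z)}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
By (c) and monotonicity in $s$, as $p\to\infty$ we have $\Rl(s,p)\to0$ if and only if $\{\log s-(2-\sigma)\log p\}/\sqrt{\log p}\to-\infty$.
\end{remark}

The upper bound splits each coordinate into a correlated part and independent noise, and caps the conditional probability of an exceedance given the correlated part. Anderson's inequality shows that the cap costs no more, in relative terms, for the whole maximum than for one coordinate. The sum over pairs is applied only after this truncation.

\section{Comparison in prescribed dimension}\label{sec:dim}

The next inequality requires neither sparsity nor blocks, and allows singular covariances.

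\begin{theorem}[Comparison in Frobenius norm]\label{thm:frob}
Under \eqref{G}, for all $t\ge0$ and $\theta\in(0,1]$,
\[
\Big(\sqrt{Q_U(t)}-\sqrt{Q_V(t)}\Big)^2\le C(1+t)^4\log(2d)\;d^{1-\theta}\Delta_F^{2\theta}\;\bPhi(t)^{(1+\theta)/(1+\sigma\theta)}.
\]
\end{theorem}

The proof uses the fact that $D$ is a difference of two correlation matrices. This lets us dominate the numbers $D_{jk}^2$ by a supermodular set function built from log-determinants. The expectation of that function on the set of exceedances can then be bounded using an equicorrelated vector.

Recall that $\alpha_*=1+\sigma\lambda/(1+\sigma)^2$, and define the continuous function
\[
\gamma_\sigma(\alpha)=\begin{cases}\alpha+\big(\sqrt\lambda-\sqrt{\sigma(\alpha-1)}\big)^2,&1\le\alpha\le\alpha_*,\\ 2/(1+\sigma),&\alpha\ge\alpha_*.\end{cases}
\]
It decreases from $2-\sigma$ to $2/(1+\sigma)$ on $[1,\alpha_*]$.

\begin{theorem}[Threshold in all three parameters]\label{thm:dim}
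Let $d\to\infty$, $1\le p\le d$ and $N=\max\{p,d^{1-\sigma}\}$. Suppose that $\log d/\log N\to\alpha\in[1,1/\lambda]$ and $\log s/\log N\to\gamma$.
\begin{enumerate}
\item[(a)] If $\gamma<\gamma_\sigma(\alpha)$, then $\Rg(s,p,d)\to0$. This remains true when the constraint $\Delta_0\le s$ is replaced by $\Delta_F^2\le s$.
\item[(b)] If $\sigma\ge1/2$, $\alpha>1$ and $\gamma>\gamma_\sigma(\alpha)$, then $\liminf\Rg(s,p,d)>0$.
\end{enumerate}
\end{theorem}

\begin{remark}
The example that motivates the factor $1/p$ in \cite{ZL} repeats a coordinate, so it does not satisfy \eqref{G}. Under \eqref{G}, a growing dimension is enough. Taking $p=1$ above shows that any $d^{2(1-\sigma)/(1+\sigma)-\epsilon}$ entries can be changed with vanishing relative error. This exponent is optimal for $\sigma\ge1/2$.
\end{remark}

\section{Discussion}\label{sec:disc}

For unit variances and a common block structure, the results locate the breakdown of sparse Gaussian comparison under \eqref{E} for every $\sigma$, and under \eqref{G} for $\sigma\ge1/2$. Two questions remain. First, the arrays are not admissible when $\sigma<1/2$. In that case we know the order of $\Rg(s,p)$ for $s\le p^{1+x_0}$, but we only place the breakdown exponent between $2/(1+\sigma)$ and $2-\sigma$. Second, for $\sigma\ge1/2$ and $e^{-\sqrt{\log p}}<B\le\sqrt{\log p}$, the two bounds in Theorem \ref{thm:gap} differ by a factor $\sqrt{\log p}$.

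\appendix

\section{Proofs under bounded correlations}\label{app:gap}

For upper bounds at a fixed $t>0$ we may assume that both covariances are positive definite. Indeed, replacing each $\Sigma$ by $(1-\delta)\Sigma+\delta I$ preserves all hypotheses, and we can let $\delta\downarrow0$.

Let $W\sim N(0,\Sigma^V+vD)$ for $v\in[0,1]$. A \emph{signed pair} $e$ consists of indices $j<k$ and signs $\epsilon,\epsilon'$. Write $Y_e=(\epsilon W_j,\epsilon'W_k)$ and $D_e=\epsilon\epsilon'D_{jk}$, and let $r_e$ be the correlation within $Y_e$. The density of $Y_e$ at $(t,t)$ is $\phi_{r_e}(t,t)$, where
\[
\phi_r(t,t)=\frac{e^{-t^2/(1+r)}}{2\pi\sqrt{1-r^2}}.
\]
Plackett's identity \cite{Plackett} says that differentiating a Gaussian density in an off-diagonal covariance $\Sigma_{jk}$ is the same as applying $\partial_j\partial_k$. Integration over the cube gives
\begin{equation}\label{eq:plackett}
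\frac{d}{dv}F_W(t)=\sum_eD_eH_e,\qquad
H_e=\phi_{r_e}(t,t)\,\PP\big(|W_l|\le t\text{ for }l\ne j,k\mid Y_e=(t,t)\big).
\end{equation}
We also use Mills' estimate $\bPhi(t)\asymp e^{-t^2/2}/(1+t)$ for $t\ge0$. It implies
\begin{equation}\label{eq:mills}
(1+t)^{-2}e^{-t^2/(1+\sigma)}\asymp u^{2/(1+\sigma)}\{\log(e/u)\}^{-\sigma/(1+\sigma)},\qquad
B\asymp s\,t_p^{-2}e^{-t_p^2/(1+\sigma)}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:gap}}

\emph{Part (a).} At most $2s$ signed pairs have $D_e\ne0$, and each lies in a single block. Keeping one coordinate from every other block gives $H_e\le\phi_{r_e}(t,t)(1-u)^{p-1}$. Moreover,
\[
\int_0^1|D_e|\,\phi_{r_e}(t,t)\,dv\le\int_{-\sigma}^{\sigma}\phi_r(t,t)\,dr\le C(1+t)^{-2}e^{-t^2/(1+\sigma)},
\]
because $(1+r)^{-1}-(1+\sigma)^{-1}\ge(\sigma-r)/4$. Put $L=pu$. Then $Q_V(t)\ge1-(1-u)^p\ge c\min\{1,L\}$ and $\log p\le(1+L)\log(e/u)$. By \eqref{eq:plackett} and \eqref{eq:mills},
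\[
\left|\frac{Q_U(t)}{Q_V(t)}-1\right|\le CB\,\frac{L^{2/(1+\sigma)}(1+L)e^{-L/2}}{\min\{1,L\}}.
\]
The last fraction is bounded on $(0,\infty)$ since $2/(1+\sigma)>1$.

\emph{Part (b).} We apply Lemma \ref{lem:array} below with
\[
t=t_p,\qquad a=\frac{2\sqrt\sigma\,t}{1+\sigma},\qquad b=\frac{\sqrt\lambda\,t}{1+\sigma}.
\]
These values satisfy $\sqrt\sigma a+\sqrt\lambda b=t$, $a^2/2+b^2=t^2/(1+\sigma)$ and $a,b\le t$. For $\eta\in[K/t,1]$, let $m_\eta=\lfloor1/\bPhi(a-\eta)\rfloor$ and $\ell_\eta=\lfloor1/\bPhi(b-\eta)\rfloor$. Mills' estimate gives
\[
S_\eta:=m_\eta\ell_\eta(\ell_\eta-1)\ge ct^3\exp\{t^2/(1+\sigma)-3t\eta\}.
\]
Choose the largest $\ell\le\ell_\eta$ with $\ell(\ell-1)\le s$, and then the largest $m\le m_\eta$ with $m\ell(\ell-1)\le s$. Maximality yields $m\ell(\ell-1)\ge\min\{s,S_\eta\}/3$.

Append $p$ independent standard normals to both arrays. This multiplies $F_V(t)-F_U(t)$ by $(1-1/p)^p\ge1/4$. Since $\err(U,V)\ge F_V(t)-F_U(t)$, the lemma and \eqref{eq:mills} give
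\[
\Rg(s,p)\ge c\eta\min\{B,\ te^{-3t\eta}\}.
\]
The choice $\eta=K/t$ proves the first assertion. The choice $\eta=1/10$ proves the second, because $3t_p/10\le\sqrt{\log p}$.

\emph{Part (c).} We use Theorem \ref{thm:eig}(a), whose proof does not depend on the present theorem. The substitution $y=(t-\sqrt\sigma x)/\sqrt\lambda$, with $t=t_p$, gives
\begin{equation}\label{eq:omega}
\omega(s,p)=2\sqrt{\lambda/\sigma}\int_\RR\min\{p\bPhi(y),s\bPhi(y)^2\}\,\phi\Big(\frac{t-\sqrt\lambda y}{\sqrt\sigma}\Big)dy.
\end{equation}
Let $b=\sqrt{x_0}\,t$. For $y\in[b+1,b+2]$ and $s\le p^{1+x_0}$, we have $(s/p)\bPhi(y)\le Ct^{x_0}e^{-b}\le1$. On this interval the minimum is therefore its second term. Since
\[
y^2+\frac{(t-\sqrt\lambda y)^2}{2\sigma}=\frac{t^2}{1+\sigma}+\frac{1+\sigma}{2\sigma}(y-b)^2,
\]
the interval contributes at least $cB$. Finally, $\omega(s,p)\le\omega(p^{1+x_0},p)\to0$ by \eqref{eq:laplace} below, so Theorem \ref{thm:eig}(a) applies. \qed

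\subsection{Ancillary lemma for Theorem \ref{thm:gap}}

\begin{lemma}\label{lem:array}
Fix $\sigma\in[1/2,1)$ and $c_0>0$. There are $K,c,T>0$, depending only on $\sigma$ and $c_0$, with the following property. Suppose that $t\ge T$, $K/t\le\eta\le1$, and
\[
a,b\ge c_0t,\qquad\sqrt\sigma a+\sqrt\lambda b=t,\qquad a^2/2+b^2\le(1-c_0)t^2.
\]
If the integers $m\ge1$ and $\ell\ge2$ satisfy $m\bPhi(a-\eta)\le1$ and $\ell\bPhi(b-\eta)\le1$, then the arrays \eqref{eq:array} satisfy
\[
F_{W^\sigma}(t)-F_{W^0}(t)\ge c\,m\ell(\ell-1)\,\eta\,t^{-2}e^{-a^2/2-b^2}.
\]
\end{lemma}

\begin{proof}
For $r<\sigma$ the covariance of $W^r$ is positive definite. By \eqref{eq:plackett} and symmetry,
\[
\frac d{dr}F_{W^r}(t)=m\ell(\ell-1)(H^+-H^-),
\]
where $H^\pm$ belongs to the signed pair $(W^r_{11},\pm W^r_{12})$. We have $H^+\ge0$ and $H^-\le Ce^{-t^2}=o(t^{-3}e^{-a^2/2-b^2})$. As $F_{W^r}(t)$ is continuous at $r=\sigma$, it suffices to prove
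\begin{equation}\label{eq:Hplus}
H^+\ge c\eta\,e^{-a^2/2-b^2}\qquad\text{for }\sigma-t^{-2}\le r<\sigma.
\end{equation}

Put $\tau=\sqrt{\sigma-r}\le1/t$. Given $G_1=g$ and $Z_{1j}=z_j$ for $j=1,2$, the equations $W^r_{1j}=t$ force $E_j=e_j:=(t-\sqrt rg-\tau z_j)/\sqrt\lambda$. Hence
\begin{equation}\label{eq:Hint}
H^+=\frac1\lambda\int\phi(g)\phi(e_1)\phi(e_2)\phi(z_1)\phi(z_2)\,P(g,e_1,e_2)\,dg\,dz_1\,dz_2.
\end{equation}
Here $P(g,e_1,e_2)$ is the probability that all other entries lie in $[-t,t]$, given $(G_1,E_1,E_2)=(g,e_1,e_2)$.

Restrict the integral to $|g-a|\le\sqrt\lambda\eta/4$ and $|z_1|,|z_2|\le1$. Since $a,b\le2t$, on this region
\[
e_j-b=-\sqrt{r/\lambda}\,(g-a)+O(1/t).
\]
For $K$ large it follows that $|e_j-b|\le\eta/2$. It also follows that
\begin{equation}\label{eq:dens}
\phi(g)\phi(e_1)\phi(e_2)\ge c\,e^{-a^2/2-b^2}e^{\nu(g-a)},\qquad\nu=2b\sqrt{r/\lambda}-a.
\end{equation}
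Whatever the value of $\nu$, the integral of $e^{\nu(g-a)}$ over our symmetric interval is at least its length $\sqrt\lambda\eta/2$. It remains to show that $P(g,e_1,e_2)\ge c$ on this region.

Let $x_i=a-\eta-|G_i|$ for $i\ge2$ and $y_j=b-\eta-|E_j|$ for $j\ge3$, and put $x_1=y_1=y_2=0$. Let $A$ be the event that all these numbers are nonnegative. The assumptions on $m$ and $\ell$ give $\PP(A)\ge e^{-6}$ for large $t$. On $A$, every $(i,j)$ other than $(1,1)$ and $(1,2)$ satisfies
\[
\sqrt\sigma|G_i|+\sqrt\lambda|E_j|\le t-\sqrt\lambda\,(\eta/2+x_i+y_j).
\]
This follows from $\sigma\ge\lambda$, together with $|g|\le a+\sqrt\lambda\eta/4$ in row one and $|e_j|\le b+\eta/2$ in the first two columns. Thus $|W^r_{ij}|>t$ requires $|Z_{ij}|>t\sqrt\lambda(\eta/2+x_i+y_j)$. By Chernoff's bound with parameter $4/\sqrt\lambda$, this has conditional probability at most $Ce^{-2t\eta}e^{-4tx_i}e^{-4ty_j}$.

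For $i\ge2$,
\[
\EE[e^{-4tx_i};x_i\ge0]\le2\phi(a-\eta)\int_0^\infty e^{(a-4t)x}dx\le\frac{\phi(a-\eta)}t\le C\bPhi(a-\eta).
\]
Therefore $\sum_i\EE[e^{-4tx_i}\mid A]\le C$, and the same holds for the columns. The row and column variables remain independent given $A$. A union bound now shows that, given $A$, some other entry leaves $[-t,t]$ with probability at most $Ce^{-2K}$. This is at most $1/2$ for $K$ large. Hence $P(g,e_1,e_2)\ge e^{-6}/2$, and \eqref{eq:Hint} and \eqref{eq:dens} give \eqref{eq:Hplus}.
\end{proof}

\section{Proofs under a bounded smallest eigenvalue}\label{app:eig}

Let $Y=\sqrt\sigma X+\sqrt\lambda E$, where $X$ and $E$ are independent standard normals. Write $\PP_t$ and $\EE_t$ for probability and expectation given $Y>t$. Under $\PP_t$, the variable $X$ has density $2\xi_t\phi/u$. We can also write
\begin{equation}\label{eq:regress}
X=\sqrt\sigma\,Y+\sqrt\lambda\,Z,
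\end{equation}
with $Z$ standard normal and independent of $Y$. Finally, put
\[
q_t(x)=\xi_t(x)+\xi_t(-x)=\PP(|Y|>t\mid X=x).
\]
This function is even and increases with $|x|$, and $\EE q_t(X)=u$.

\subsection{Proof of Theorem \ref{thm:eig}}

Let $\kappa=s/p$, so that $\omega=\omega(s,p)=\EE_{t_p}\min\{1,\kappa\xi_{t_p}(X)\}$.

\emph{Part (a).} By \eqref{eq:regress}, $\PP_{t_p}(X\ge\sqrt\sigma t_p)\ge1/2$. Thus $\omega\le1/4$ implies
\begin{equation}\label{eq:small}
\kappa\,\xi_{t_p}(\sqrt\sigma t_p)=\kappa\bPhi(\sqrt\lambda t_p)\le2\omega,\qquad\text{and hence}\qquad\kappa/p\le\omega\,p^{-\sigma+o(1)}.
\end{equation}
Choose $a$ with $\kappa\xi_{t_p}(a)=1$, or $a=\infty$ if $\kappa\le1$. By \eqref{eq:small}, $a>0$. In Lemma \ref{lem:cap} below we then have $\kappa\mu=\omega$ and $\beta\le2\PP_{t_p}(X>a)\le2\omega\le1/2$. The lemma gives $\Rl(s,p)\le C\omega$.

For the lower bound, take the cliques with $\ell=\max\{2,\lfloor\kappa\rfloor\}$ and $m=\lfloor\min\{s,p\}/\ell\rfloor$, and append $p$ independent coordinates. By \eqref{eq:small}, $m\ge1$ for large $p$. We have
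\[
\Delta_0\le s,\qquad m\ell^2\le2s,\qquad\tfrac12\min\{s,p\}\le m\ell\le p.
\]
Work at $t=t_p$, and put $q=q_t(X)$ and $\psi(x)=(1-x)^\ell-1+\ell x$. Integrating $\psi'(x)=\ell\{1-(1-x)^{\ell-1}\}$ shows that
\[
c\min\{\ell x,\ell^2x^2\}\le\psi(x)\le\ell^2x^2/2,\qquad0\le x\le1.
\]
Considering $\kappa\ge1$ and $\kappa<1$ separately, we get $m\psi(q)\ge c\min\{pq,sq^2\}$. By Jensen's inequality, $\EE(1-q)^\ell\ge(1-u)^\ell$. Consequently
\begin{align*}
F_V(t)-F_U(t)&=(1-u)^p\big[\{\EE(1-q)^\ell\}^m-(1-u)^{\ell m}\big]\\
&\ge(1-u)^{2p}\,m\{\EE\psi(q)-\psi(u)\}\ge c\omega-Cs/p^2.
\end{align*}
The last term is $o(\omega)$ by \eqref{eq:small}, which proves (a).

\emph{Part (b).} Apply Laplace's method to \eqref{eq:omega} with $y=vt_p$. Negative $v$ contribute no more than $v=0$ on the exponential scale. Using $(1-\sqrt\lambda v)^2/\sigma+v^2-1=(v-\sqrt\lambda)^2/\sigma$, we obtain
\begin{equation}\label{eq:laplace}
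-\frac{\log\omega}{\log p}\longrightarrow\min_{v\ge0}\Big\{\frac{(v-\sqrt\lambda)^2}{\sigma}+(v^2-x)_+\Big\}=J(x).
\end{equation}
The function in braces is convex. Its minimizer is $\sqrt{x_0}$ when $x\le x_0$ and $\sqrt x$ when $x_0<x<\lambda$. Since $J(x)>0$, part (a) applies.

\emph{Part (c).} The hypothesis gives $\bPhi^{-1}(1/\kappa)=\sqrt\lambda t_p+\sqrt\sigma z+o(1)$. Fix $\eta>0$ and take $a=\sqrt\sigma t_p-\sqrt\lambda(z+\eta)$ in Lemma \ref{lem:cap}. Then
\[
\kappa\mu\le\kappa\bPhi\big(\sqrt\lambda t_p+\sqrt\sigma(z+\eta)\big)\to0.
\]
Under $\PP_t$, the overshoot $Y-t$ tends to zero in probability as $t\to\infty$. Hence \eqref{eq:regress} gives $\beta\to\Phi(z+\eta)$. Letting $\eta\downarrow0$, we find $\limsup\Rl(s,p)\le1/\bPhi(z)-1$.

For the reverse inequality, take the cliques with $\ell=\lfloor\kappa/\log p\rfloor$ and $m=\lfloor p\log p/\ell\rfloor$, and append $p$ independent coordinates. Then $n=m\ell\sim p\log p$ and $\Delta_0\le s$. Choose $t$ with $u=1/(p\log^2p)$, so that $t=t_p+o(1)$ and $Q_U(t)\sim nu$. A union bound gives
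\[
Q_V(t)\le pu+2m\,\EE\min\{1,\ell\xi_t(X)\}=pu+nu\,\EE_t\min\Big\{1,\frac1{\ell\xi_t(X)}\Big\}.
\]
Under $\PP_t$ we have $\xi_t(X)=\bPhi(\sqrt\lambda t-\sqrt\sigma Z+o_P(1))$, while $\bPhi^{-1}(1/\ell)=\sqrt\lambda t+\sqrt\sigma z+o(1)$. Thus $\ell\xi_t(X)\to\infty$ in probability on $\{Z>-z\}$, and the last expectation is at most $\bPhi(z)+o(1)$. As $p=o(n)$, it follows that $\liminf Q_U(t)/Q_V(t)\ge1/\bPhi(z)$. \qed

\subsection{Ancillary lemma for Theorem \ref{thm:eig}}

\begin{lemma}\label{lem:cap}
Let $(U,V)$ satisfy \eqref{E} and have $p\ge2$ blocks. For $a\in(0,\infty]$, put $\beta=\PP_{t_p}(|X|>a)$ and $\mu=\EE_{t_p}\xi_{t_p}(X\wedge a)$. Then
\[
\sup_{t\ge0}\Big|\log\frac{Q_U(t)}{Q_V(t)}\Big|\le\log\frac1{1-\beta}+\frac{C\Delta_0\mu}{p\,(1-\beta)^{1+2/\lambda}}.
\]
\end{lemma}

\begin{proof}
By \eqref{E} we can write $U_j=\sqrt\sigma X_j+\sqrt\lambda E_j$. Here the Gaussian vector $(X_j)$ has correlation matrix $(\Sigma^U-\lambda I)/\sigma$, and the $E_j$ are standard normals independent of it and of each other. The same representation applies to $V$. Fix $t>0$ and set
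\[
a_t=a+(t-t_p)_+/\sqrt\sigma,\qquad\tilde q(x)=q_t(|x|\wedge a_t),\qquad\tilde u=\EE\tilde q(X).
\]
We have $Q_U=1-\EE\prod_j(1-q_t(X_j))$. Define $\tilde Q_U$ and $\tilde Q_V$ by using $\tilde q$ in place of $q_t$.

\emph{Step 1: the cost of truncation.} Let $f_j(x)=\PP(|U_i|\le t\text{ for all }i<j\mid X_j=x)$. Anderson's inequality \cite{Anderson} states that, for a centered Gaussian vector $Z'$, a fixed vector $w$ and a symmetric convex set $\mathcal K$, the probability $\PP(Z'+xw\in\mathcal K)$ is even and nonincreasing in $|x|$. Hence $f_j$ has these properties, and so does $\tilde q/q_t$. Chebyshev's association inequality for the law with density $q_t\phi/u$ gives
\[
\EE[\tilde q(X)f_j(X)]\ge(\tilde u/u)\,\EE[q_t(X)f_j(X)].
\]
Telescoping the products and using $\tilde q\le q_t$, we obtain
\begin{equation}\label{eq:cap}
Q_U\ge\tilde Q_U=\sum_j\EE\Big[\tilde q(X_j)\prod_{i<j}(1-\tilde q(X_i))\Big]\ge\sum_j\EE[\tilde q(X)f_j(X)]\ge\frac{\tilde u}u\,Q_U.
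\end{equation}
The same inequalities hold for $V$.

\emph{Step 2: comparison after truncation.} Interpolate linearly between the two covariances of $(X_j)$. We may assume that they are positive definite, by the perturbation at the start of Appendix \ref{app:gap}. Since $\tilde q$ is Lipschitz, Plackett's identity and integration by parts give
\[
\frac{d\tilde Q}{dv}=-\sum_{j<k}\frac{D_{jk}}\sigma\,\EE\Big[\tilde q'(X_j)\tilde q'(X_k)\prod_{l\ne j,k}(1-\tilde q(X_l))\Big].
\]
If $D_{jk}\ne0$, the other $p-1$ blocks are independent of $(X_j,X_k)$. The expectation is then at most $(1-\tilde u)^{p-1}\EE[h'(X_j)h'(X_k)]$ in absolute value, where $h(x)=\operatorname{sign}(x)\{\tilde q(x)-\tilde q(0)\}$ has derivative $|\tilde q'|$.

The nonnegative quantity $\EE[h'(X_j)h'(X_k)]$ is the derivative of $\EE[h(X_j)h(X_k)]$ in the correlation. Its integral over all correlations in $[-1,1]$ is therefore $2\EE h(X)^2\le2\EE\tilde q(X)^2$. Also $\tilde Q\ge1-(1-\tilde u)^p$ along the path. Summing over the $\Delta_0/2$ changed pairs and using \eqref{eq:cap}, we get
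\begin{equation}\label{eq:master}
\Big|\log\frac{Q_U}{Q_V}\Big|\le\log\frac u{\tilde u}+\Delta_0\,\EE\tilde q(X)^2\,\frac{(1-\tilde u)^{p-1}}{1-(1-\tilde u)^p}.
\end{equation}
From the definitions and $q_t(x)\le2\xi_t(|x|)$,
\begin{equation}\label{eq:moments}
1-\tilde u/u\le\PP_t(|X|>a_t),\qquad\EE\tilde q(X)^2\le4u\,\EE_t\xi_t(X\wedge a_t).
\end{equation}

\emph{Step 3: levels $t\ge t_p$.} Let $\delta=(t-t_p)/\sqrt\sigma$, so that $\xi_t(x+\delta)=\xi_{t_p}(x)$. Under $\PP_t$, the density of $X-\delta$ is proportional to $e^{-\delta x}\phi(x)\xi_{t_p}(x)$. Its law is thus stochastically smaller than that of $X$ under $\PP_{t_p}$. This gives
\[
\PP_t(X>a_t)\le\PP_{t_p}(X>a),\qquad\EE_t\xi_t(X\wedge a_t)\le\mu.
\]
By \eqref{eq:regress}, the law of $X$ under $\PP_t$ increases stochastically with $t$. Hence $\PP_t(X<-a_t)\le\PP_{t_p}(X<-a)$, and \eqref{eq:moments} yields $\tilde u\ge(1-\beta)u$. The last fraction in \eqref{eq:master} is at most $1/(p\tilde u)$. The second term of \eqref{eq:master} is therefore at most $4\Delta_0\mu/\{p(1-\beta)\}$.

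\emph{Step 4: levels $t<t_p$.} Put $L=pu>1$. Given $X=x$, the density of $|Y|$ at $y>0$ is proportional to $e^{-y^2/(2\lambda)}\cosh(\sqrt\sigma xy/\lambda)$. This family has monotone likelihood ratio in $|x|$, so $q_t/q_{t_p}$ is nonincreasing in $|x|$. Under $\PP_t$, the density of $|X|$ is proportional to $q_t\phi$. It follows that $\PP_t(|X|>a)\le\beta$, and again $\tilde u\ge(1-\beta)u$. It also follows that
\[
\frac{q_t(x)}{q_{t_p}(x)}\le\frac{q_t(0)}{q_{t_p}(0)}=\frac{\bPhi(t/\sqrt\lambda)}{\bPhi(t_p/\sqrt\lambda)}\le L^{1/\lambda}.
\]
For the last inequality, note that $y\bPhi(y)/\phi(y)=\int_0^\infty e^{-w-w^2/(2y^2)}dw$ increases in $y>0$. The hazard rate $\phi/\bPhi$ at $y/\sqrt\lambda$ is therefore at most $\lambda^{-1/2}$ times its value at $y$, and we integrate over $y\in[t,t_p]$.

Using \eqref{eq:moments} at $t_p$, we conclude that $\EE\tilde q(X)^2\le4L^{2/\lambda}\mu/p$. The second term of \eqref{eq:master} is at most
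\[
\frac{4\Delta_0\mu}p\cdot\frac{L^{2/\lambda}e^{-(1-\beta)L/2}}{1-e^{-(1-\beta)}}\le\frac{C\Delta_0\mu}{p\,(1-\beta)^{1+2/\lambda}}.\qedhere
\]
\end{proof}

\section{Proofs in prescribed dimension}\label{app:frob}

\subsection{Proof of Theorem \ref{thm:frob}}

Fix $t>0$, use the interpolation of Appendix \ref{app:gap}, and let $S=\{j:|W_j|>t\}$. Take the events $A_e$ of Lemma \ref{lem:cones} and the function $\Psi$ of Lemma \ref{lem:peel}. On $A_e$, the set $S$ is nonempty and $\Psi(S)\ge D_e^2$. Since these events are disjoint,
\[
\sum_eH_e\le C(1+t)^2Q_W(t),\qquad\sum_eD_e^2H_e\le C(1+t)^2\,\EE\Psi(S).
\]
By \eqref{eq:plackett} and the Cauchy--Schwarz inequality,
\[
\Big|\frac d{dv}\sqrt{Q_W(t)}\Big|^2\le C(1+t)^4\,\EE\Psi(S)\le C(1+t)^4\log(2d)\,d^{1-\theta}\Delta_F^{2\theta}\,\EE\xi_t(X)^{1+\theta},
\]
where we used $\min\{x,y\}\le x^{1-\theta}y^\theta$.

Nelson's inequality \cite{Nelson} states that the operator $Tf(x)=\EE f(\sqrt\sigma x+\sqrt\lambda E)$ satisfies $\|Tf\|_{1+\theta}\le\|f\|_{1+\sigma\theta}$, with norms taken under the standard normal law. As $\xi_t=T\mathbf 1_{(t,\infty)}$, this gives $\EE\xi_t(X)^{1+\theta}\le\bPhi(t)^{(1+\theta)/(1+\sigma\theta)}$. Integration over $v$ completes the proof. \qed

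\subsection{Ancillary lemmas for Theorem \ref{thm:frob}}

In this subsection $t>0$, and $W$ is any centered Gaussian vector with a positive definite correlation matrix whose off-diagonal entries lie in $[-\sigma,\sigma]$. We keep the notation $S=\{j:|W_j|>t\}$ and write $\xi=\xi_t(X)$.

\begin{lemma}\label{lem:cones}
There are pairwise disjoint events $A_e$, indexed by the signed pairs, such that $\PP(A_e)\ge cH_e/(1+t)^2$ and both indices of $e$ belong to $S$ on $A_e$.
\end{lemma}

\begin{proof}
Write $W_j=\langle g,w_j\rangle$, where $g$ is standard Gaussian in $\RR^d$ and the $w_j$ are linearly independent unit vectors. Let $\mathcal K=\{x:\max_j|\langle x,w_j\rangle|\le t\}$. For a signed pair $e$, put $n_1=\epsilon w_j$ and $n_2=\epsilon'w_k$. Let $g_e$ be the orthogonal projection of $g$ on $\{x:\langle x,n_1\rangle=\langle x,n_2\rangle=t\}$. It is independent of $Y_e$ and has the law of $g$ given $Y_e=(t,t)$. Define
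\[
\Gamma=\{y\in\RR^2:y_1>\sigma y_2,\ y_2>\sigma y_1\}\subset(0,\infty)^2,\qquad
A_e=\{g_e\in\mathcal K,\ Y_e-(t,t)\in\Gamma\}.
\]
The set $\Gamma\cap[0,(1+t)^{-1}]^2$ has area $\lambda(1+t)^{-2}$. On it, the density of $Y_e-(t,t)$ is at least $c\phi_{r_e}(t,t)$. This proves the probability bound.

On $A_e$, with $y=Y_e-(t,t)$,
\[
g-g_e=\frac{(y_1-r_ey_2)n_1+(y_2-r_ey_1)n_2}{1-r_e^2},
\]
and both coefficients are positive. Thus $g-g_e$ is an outer normal to $\mathcal K$ at $g_e$, and $g_e$ is the unique point of $\mathcal K$ nearest to $g$. The expansion of $g-g_e$ in the basis $(w_j)$ then determines $e$ from $g$. Hence the events are disjoint.
\end{proof}

For a positive semidefinite matrix $A$ and an index set $T$, let $A_T$ be the principal submatrix and put
\[
\Psi_A(T)=\sum_{j\in T}\log(1+A_{jj})-\log\det(I+A_T).
\]

\begin{lemma}\label{lem:logdet}
The function $\Psi_A$ is nonnegative and nondecreasing. If $j\ne k$ and $A_{jj},A_{kk}\le1$, then $\Psi_A(\{j,k\})\ge A_{jk}^2/4$. Moreover,
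\[
\EE\Psi_A(S)\le2\,\EE\min\{\xi\tr A,\ \xi^2\|A\|_F^2\}.
\]
\end{lemma}

\begin{proof}
Adding $j$ to $T$ increases $\log\det(I+A_T)$ by the logarithm of the conditional variance of coordinate $j$ of $N(0,I+A)$ given the coordinates in $T$. This variance is at most $1+A_{jj}$ and decreases as $T$ grows. Therefore $\Psi_A$ is nonnegative, nondecreasing and supermodular. The claim about pairs follows from
\[
\Psi_A(\{j,k\})=-\log\Big(1-\frac{A_{jk}^2}{(1+A_{jj})(1+A_{kk})}\Big).
\]

Let $O$ be the off-diagonal part of $A_T$, and let $f(v)=\log\det(I+A_T-(1-v)O)$ for $v\in[0,1]$. The matrix inside the determinant dominates $I$. Hence $f''\ge-\|O\|_F^2$, and also $f'(0)=0$. Together with $\det(I+A_T)\ge1$, this gives
\begin{equation}\label{eq:psi}
\Psi_A(T)\le\min\Big\{\sum_{j\in T}A_{jj},\ \frac12\sum_{j,k\in T,\,j\ne k}A_{jk}^2\Big\}.
\end{equation}

Now let $A'=\left(\begin{smallmatrix}A&A\\A&A\end{smallmatrix}\right)$. Then $\Psi_A(S)=\Psi_{A'}(S')$, where $S'$ is the set of coordinates of $(W,-W)$ that exceed $t$. The function $x\mapsto\Psi_{A'}(\{i:x_i>t\})$ is bounded and supermodular on $\RR^{2d}$. For Gaussian vectors with the same one-dimensional marginals, increasing the covariances entrywise does not decrease the expectation of a supermodular function \cite{Muller}. We may therefore replace $(W,-W)$ by $(\sqrt\sigma X+\sqrt\lambda E_i)_{i\le2d}$, where the $E_i$ are further independent standard normals. Given $X$, each coordinate of this vector exceeds $t$ independently with probability $\xi$. Take conditional expectations of both bounds in \eqref{eq:psi} for $A'$, and use $\tr A'=2\tr A$ and $\|A'\|_F^2=4\|A\|_F^2$.
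\end{proof}

\begin{lemma}\label{lem:peel}
Let $D=\Sigma^U-\Sigma^V$ be a difference of $d\times d$ correlation matrices. There is a nonnegative, nondecreasing set function $\Psi$ such that $\Psi(\{j,k\})\ge D_{jk}^2$ for $j\ne k$ and
\[
\EE\Psi(S)\le C\log(2d)\,\EE\min\{d\,\xi,\ \Delta_F^2\,\xi^2\}.
\]
\end{lemma}

\begin{proof}
Start with $T_0=[d]$. Given a nonempty $T_i$, let $\Pi$ be the coordinate projection on $T_i$, and put $M_i=\Pi D+(I-\Pi)D\Pi$. This symmetric matrix keeps exactly the entries of $D$ that have an index in $T_i$. For any correlation matrix $\Sigma$,
\[
\|\Pi\Sigma\|_*\le\|\Pi\Sigma^{1/2}\|_F\|\Sigma^{1/2}\|_F=\sqrt{|T_i|d}.
\]
Thus $\|M_i\|_*\le4\sqrt{|T_i|d}$, and clearly $\|M_i\|_F\le\Delta_F$.

Let $L_i=8\sqrt{d/|T_i|}$, and let $A_i^+$ and $A_i^-$ be the positive and negative spectral parts of $M_i/L_i$. Define
\[
T_{i+1}=\{j\in[d]:(A_i^++A_i^-)_{jj}>1\}.
\]
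Then $|T_{i+1}|\le\|M_i\|_*/L_i\le|T_i|/2$. The construction reaches the empty set after at most $1+\log_2d$ steps. Put
\[
\Psi=8\sum_iL_i^2\big(\Psi_{A_i^+}+\Psi_{A_i^-}\big).
\]

For every pair $\{j,k\}$ there is an $i$ such that the pair meets $T_i$ but not $T_{i+1}$. For this $i$ we have $D_{jk}=L_i(A_i^+-A_i^-)_{jk}$, and the diagonal entries of $A_i^\pm$ at $j$ and $k$ are at most one. Lemma \ref{lem:logdet} gives $\Psi(\{j,k\})\ge D_{jk}^2$. The expectation bound follows from the same lemma, since $L_i^2\tr A_i^\pm\le32d$ and $L_i^2\|A_i^\pm\|_F^2\le\Delta_F^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dim}}\label{app:dim}

\emph{Part (a).} Under either constraint, $\Delta_F^2\le4s$. Let $\chi=(1+\theta)/(1+\sigma\theta)>1$ and $w=\theta/(1+\sigma\theta)$. Direct calculation gives
\[
\frac{\chi-(1-\theta)\alpha}\theta=\alpha+\sigma(\alpha-1)+\lambda-\frac{\alpha-1}w-\sigma\lambda w.
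\]
The supremum of the right side over $0<w\le1/(1+\sigma)$ is $\gamma_\sigma(\alpha)$. We can therefore fix $\theta\in(0,1]$ and $\delta\in(0,1)$ such that
\begin{equation}\label{eq:theta}
(1-\theta)\alpha+\theta\gamma<(1-\delta)^2\chi.
\end{equation}

Put $t_*=(1-\delta)\sqrt{2\log N}$. We claim that $F_U(t_*)$ and $F_V(t_*)$ tend to zero uniformly over the class. When $N=p$, both are at most $(1-u(t_*))^p$. When $N=d^\lambda$, Slepian's inequality \cite{Slepian} bounds both by
\[
\PP\Big(\sqrt\sigma X+\sqrt\lambda\max_{j\le d}E_j\le(1-\delta)\sqrt{2\lambda\log d}\Big),
\]
where $X,E_1,\dots,E_d$ are independent standard normals. Both bounds vanish, so the relative error tends to zero on $[0,t_*]$.

For larger $t$, decompose according to the coordinate that attains the maximum, which is almost surely unique under \eqref{G}. This gives $Q_V(t)=\int_t^\infty\Lambda(x)\phi(x)\,dx$, where
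\[
\Lambda(x)=2\sum_j\PP\big(-(1+\Sigma^V_{jl})x<V_l-\Sigma^V_{jl}V_j<(1-\Sigma^V_{jl})x\ \text{ for all }l\ne j\big).
\]
The function $\Lambda$ is nondecreasing, and hence so is $Q_V/\bPhi$. For large $d$ and $t\ge t_*$, it follows that $Q_V(t)\ge\bPhi(t)/\{2\bPhi(t_*)\}$. Theorem \ref{thm:frob} now gives
\[
\sup_{t\ge t_*}\Big(\sqrt{Q_U(t)/Q_V(t)}-1\Big)^2\le C\log(2d)\,d^{1-\theta}s^\theta\,\bPhi(t_*)\sup_{t\ge t_*}(1+t)^4\bPhi(t)^{\chi-1}.
\]
The right side is $N^{(1-\theta)\alpha+\theta\gamma-(1-\delta)^2\chi+o(1)}$, which tends to zero by \eqref{eq:theta}.

\emph{Part (b).} By continuity of $\gamma_\sigma$, choose $1<\alpha'<\min\{\alpha,\alpha_*\}$ and $\delta>0$ with $(1+\delta)^2\alpha'<\alpha$ and $(1+\delta)^2\gamma_\sigma(\alpha')<\gamma$. Set
\[
t=(1+\delta)\sqrt{2\log N},\qquad a=\big(\sqrt\sigma+\sqrt{\lambda(\alpha'-1)}\big)t,\qquad b=\big(\sqrt\lambda-\sqrt{\sigma(\alpha'-1)}\big)t.
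\]
Both $a$ and $b$ are positive multiples of $t$, and
\[
\sqrt\sigma a+\sqrt\lambda b=t,\qquad a^2+b^2=\alpha't^2,\qquad a^2+2b^2=\gamma_\sigma(\alpha')t^2\le(2-\sigma)t^2.
\]
Apply Lemma \ref{lem:array} with $\eta=K/t$ and the largest admissible $m$ and $\ell$. With constants now depending also on $\alpha'$, we have $m\asymp te^{a^2/2}$ and $\ell\asymp te^{b^2/2}$. The lemma gives $F_{W^\sigma}(t)-F_{W^0}(t)\ge c$. Furthermore,
\[
m\ell=N^{(1+\delta)^2\alpha'+o(1)}=o(d),\qquad m\ell^2=N^{(1+\delta)^2\gamma_\sigma(\alpha')+o(1)}=o(s),\qquad p\le N=o(d).
\]
Append to both arrays $p$ independent standard normals and one independent group of $d-m\ell-p$ coordinates with common correlation $\sigma$. The resulting pair has dimension $d$, has $p$ blocks, and satisfies \eqref{G} and $\Delta_0\le s$. The appended coordinates all lie in $[-t,t]$ with probability tending to one, because $t=(1+\delta)\max\{\sqrt{2\log p},\sqrt{2\lambda\log d}\}$. Hence $\err(U,V)\ge c/2$ for large $d$. \qed

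\end{document}
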